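\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rone}{\mathcal R_{\rm one}}
\newcommand{\Rmix}{\mathcal R_{\rm mix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Markovian Noise in Adversarial Bandit Convex Optimization:\\ Near-Minimax Pseudo-Regret on the Euclidean Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization from one noisy function value per step, when the noise is driven by a Markov chain with mixing time $\tau$. The losses are convex and Lipschitz on the unit ball of $\R^d$ and are chosen adaptively. The noise is a bounded, possibly non-convex function of the query and of the state of the chain. This function has a normalized concave modulus of continuity $\omega$ in the query and is specified $20\tau\lceil\log_2T\rceil$ steps in advance. We determine the minimax pseudo-regret, up to powers of $\log T$, for all $d,\tau,\omega$ and all horizons $T\ge d(d+\tau)$. For $T\ge d^3(d+4\tau)$ it is
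\[
d^{3/2}\sqrt T+d\,\omega(1/d)\sqrt{\tau T},
\]
and an efficient method attains it. The first term is needed already for independent noise. The second is needed even by methods that observe gradients. For a fixed objective and Lipschitz noise, our method finds an $\varepsilon$-solution from $\tilde O((d^3+\tau)/\varepsilon^2)$ values. When $\tau\ge d^3$, this is optimal up to logarithms even among first-order methods.
\end{abstract}

\section{Introduction}

A learner that interacts with a running system often receives a single number per step, and the errors in consecutive numbers are dependent. It therefore has two handicaps: no gradients and no fresh samples. Prokhorov, Chebykin, Gasnikov and Beznosikov \cite{source} found that their costs need not multiply. For strongly convex problems, the dimension $d$ and the mixing time $\tau$ enter their bounds through $d+\tau$. With two evaluations per state of the chain and $\tau\ge d$, their stochastic term is that of a first-order method.

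With one evaluation per step, which is all that an online learner has, their guarantees are much weaker. For non-smooth objectives the bound is suboptimal in the accuracy, and its mixing term is far above the first-order one. We ask what mixing really costs under one-point feedback for general convex losses, and whether gradients would reduce that cost. We answer both questions, up to logarithms, in the adversarial online model of Section~\ref{sec:main}.

\subsection{Related works}

$\diamond$ \textbf{One-point methods.} Smoothing at a fixed radius gives regret $\sqrt d\,T^{3/4}$ \cite{fkm}. The first efficient method with adversarial regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ is in \cite{bel}. Online Newton methods with Gaussian exploration reached $\tilde O(d^{3/2}\sqrt T)$ for a fixed loss \cite{lg,fokkema}, and the same rate is now known for adaptive losses \cite{bjlr,mt0,hezhang}. A matching high-probability lower bound is given in \cite{mt0}, building on \cite{bls}; we rely on its description in \cite{hezhang}. For a fixed loss, the regret is at least of order $d^{4/3}\sqrt T$ at long horizons \cite{rh}, and at high accuracy the query complexity lies between $d^{5/2}/\varepsilon^2$ \cite{rh} and $\tilde O(d^{2+1/\sqrt2}/\varepsilon^2)$ \cite{odg}. Wherever these works allow noise, it is conditionally centered.

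$\diamond$ \textbf{Markovian noise.} For first-order methods, dependence multiplies the number of samples by $\tau$ \cite{duchi,dorfman,beznosikov}. For non-smooth strongly convex objectives, the one-point bound of \cite{source} scales as $d(d+\tau)/\varepsilon^3$, where $\varepsilon$ is the squared distance to the solution. Linear bandits with mixing noise are studied in \cite{abeles}. The related problem of delayed bandit feedback is treated in \cite{wan,rar}, at the $T^{3/4}$ rate for general convex losses. There the observed functions are convex. Under Markovian noise only their stationary means are.

$\diamond$ \textbf{Hypothesis.} Suppose that the noise is merely bounded. If the whole noisy function is revealed at each step, regret $\tilde O(\sqrt{d\tau T})$ is attainable (Section~\ref{sec:lower}). If the noise is independent, one-point feedback costs $\tilde O(d^{3/2}\sqrt T)$. The result of \cite{source} suggests adding these two costs. The pessimistic guess is $d^{3/2}\sqrt{\tau T}$.

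\subsection{Our contribution}

Both guesses are wrong in our model: at long horizons the rate for bounded noise is $d\sqrt{(d+\tau)T}$. All the statements below concern Lipschitz convex losses on the Euclidean ball under Assumptions~\ref{as:chain}--\ref{as:noise}, and hold up to logarithmic factors.

$\diamond$ \textbf{Minimax rate.} We find the minimax pseudo-regret for every mixing time, every modulus of continuity of the noise, and every $T\ge d(d+\tau)$. At long horizons the price of mixing depends on one number, the oscillation of the noise at distance $1/d$ (Table~\ref{tab:rates}).

$\diamond$ \textbf{Lower bounds.} The mixing term is unavoidable for every local oracle, including exact gradients of the noisy function. So for every choice of parameters in this range, either dependence is free or gradients do not help.

$\diamond$ \textbf{Algorithm.} We use a batched Newton-type method that restarts when the sum of its steps, written in its moving coordinates, becomes long. Its analysis needs only a norm bound and a bias bound on the estimates. This matters because Markovian errors can concentrate in one direction.

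$\diamond$ \textbf{A fixed objective.} For a fixed non-smooth objective with Lipschitz noise, we get $\tilde O((d^3+\tau)/\varepsilon^2)$ one-point calls, without convexity of the samples. The mixing term has no dimension factor and is optimal. For a fixed objective with rougher noise we prove only an upper bound.

\begin{table}[ht]
\centering
\caption{Minimax pseudo-regret for $T\ge d^3(d+4\tau)$, up to logarithms. Below the threshold, mixing is free. Above it, gradients do not help.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Noise & One-point rate & Lower bound, any local oracle & Threshold\\
\midrule
Bounded & $d^{3/2}\sqrt T+d\sqrt{\tau T}$ & $d\sqrt{\tau T}$ & $\tau=d$\\
$\alpha$-H\"older & $d^{3/2}\sqrt T+d^{1-\alpha}\sqrt{\tau T}$ & $d^{1-\alpha}\sqrt{\tau T}$ & $\tau=d^{1+2\alpha}$\\
Lipschitz & $d^{3/2}\sqrt T+\sqrt{\tau T}$ & $\sqrt{\tau T}$ & $\tau=d^3$\\
\bottomrule
\end{tabular}
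\end{table}

\section{Main results}\label{sec:main}

Let $\X$ be the unit Euclidean ball of $\R^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $C,c$ for positive universal constants that may change between occurrences. For a horizon $T\ge2$, put
\[
L=\lceil\log_2T\rceil,\qquad \Delta=20\tau L .
\]
At step $t$ the learner chooses $x_t\in\X$ and observes
\[
Y_t=f_t(x_t)+h_t(x_t,Z_t).
\]
Its pseudo-regret is
\[
\Reg=\sup_{x\in\X}\ \E\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x)\bigr).
\]
Let $\F_t$ be generated by the states $Z_s$ and the learner's random draws at steps $s\le t$. It is trivial for $t\le0$. The learner knows $d,T,\tau,\omega$. It does not know the chain or see its states.

\begin{assumption}\label{as:chain}
$(Z_t)$ is a stationary Markov chain, independent of the learner's random draws, with kernel $Q$ and invariant law $\pi$. For all states $\zeta,\zeta'$ and all $k$, the total variation distance between $Q^k(\zeta,\cdot)$ and $Q^k(\zeta',\cdot)$ is at most $4^{-\lfloor k/\tau\rfloor}$.
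\end{assumption}

\begin{assumption}\label{as:loss}
The loss $f_t:\X\to[-1,1]$ is convex, $1$-Lipschitz and $\F_{t-1}$-measurable.
\end{assumption}

Fix a nondecreasing concave $\omega:(0,\infty)\to(0,2]$ with $\omega(2)=2$. Then $\omega(s)/s$ is nonincreasing, and $\omega(s)\ge s$ for $s\le2$.

\begin{assumption}\label{as:noise}
The function $h_t(\cdot,\cdot)$ is $\F_{t-\Delta}$-measurable. For all $x\ne x'$ in $\X$ and all states $\zeta$,
\[
\int h_t(x,\cdot)\,d\pi=0,\qquad |h_t(x,\zeta)|\le1,\qquad |h_t(x,\zeta)-h_t(x',\zeta)|\le\omega(\|x-x'\|).
\]
\end{assumption}

The choice $\omega\equiv2$ imposes no regularity. With $f_t\equiv f$ and $h_t\equiv h$, it gives the one-point oracle of \cite{source}. The choice $\omega(s)=2\min\{1,s/2\}^\alpha$ gives H\"older noise, which is $1$-Lipschitz for $\alpha=1$.

\textbf{Remark.} Some lag in Assumption~\ref{as:noise} is necessary. Let $Z_t=(W_t,W_{t+1})$ with independent uniform signs $W_t$, so that $\tau=2$. Without a lag, the environment could take $f_t(x)=\pm x^{(1)}$ and $h_t(x,\zeta)=-f_t(x)W_t\zeta^{(1)}$ for $t\ge2$. All these observations would be zero, and the regret would be linear.

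Our rates are
\[
\Rone=\max_{\frac1d\le\delta\le\frac1{\sqrt d}}\min\Bigl\{\sqrt d\,\delta T,\ \frac{\sqrt{dT}}{\delta}\Bigr\},\qquad
\Rmix=\max_{\frac1d\le\delta\le\frac1{\sqrt d}}\min\Bigl\{\sqrt d\,\delta T,\ \frac{\omega(\delta)\sqrt{\tau T}}{\delta}\Bigr\}.
\]
For $T\ge d^3(d+4\tau)$ they equal $d^{3/2}\sqrt T$ and $d\,\omega(1/d)\sqrt{\tau T}$.

\subsection{Batching technique}

We cut time into blocks of $m=\Delta+d$ steps. One copy of the method serves the odd blocks and another serves the even blocks, so the chain mixes while a copy waits. Each copy gets $n=\lfloor T/(2m)\rfloor$ blocks. Leftover steps query $0$.

To keep the queries feasible, we use a radial extension as in \cite{fokkema}. With $p(x)=\max\{1,\|x\|\}$, set
\[
\bar f_t(x)=p(x)f_t\bigl(x/p(x)\bigr)+2(p(x)-1).
\]
In a block with center $\mu\in\X$ and matrix $B$, each step draws a fresh $\xi_t\sim N(0,I)$, sets $X_t=\mu+B\xi_t$, and queries $x_t=X_t/p(X_t)$. Put $\bar Y_t=p(X_t)Y_t+2(p(X_t)-1)$ and
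\[
\tilde g=\frac1m\sum_t\bar Y_t\xi_t,\qquad \tilde H=\frac1m\sum_t\bar Y_t(\xi_t\xi_t^\top-I),
\]
where the sums run over the block. Given $\delta\in[1/d,1/\sqrt d]$ and a large universal constant $C_1$, let
\[
a=C_1\bigl(\omega(\delta)+L^{5/2}\sqrt{d/m}\bigr),\qquad
\hat g=\tilde g\,\mathbf 1\{\|\tilde g\|\le a\},\qquad \hat H=\tilde H\,\mathbf 1\{\|\tilde H\|\le a\}.
\]
These are estimates of
\begin{equation}\label{eq:gH}
g=\E_\xi[\phi(\xi)\xi],\qquad H=\E_\xi[\phi(\xi)(\xi\xi^\top-I)],\qquad\text{where }\phi(\xi)=\frac1m\sum_t\bar f_t(\mu+B\xi)
\end{equation}
and $\E_\xi$ integrates over an independent standard Gaussian vector only.

\begin{lemma}\label{lem:est}
Let $T\ge\max\{d^2,T_0\}$, where $T_0$ is a universal constant. Suppose that $\mu\in\X$ and $B$ are $\F_s$-measurable, that $\|B\|\le2\delta$, and that the block starts at step $s+\Delta$ or later. Then $\|g\|,\|H\|\le a$ and
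\[
\|\E[\hat g-g\mid\F_s]\|\le T^{-20},\qquad \|\E[\hat H-H\mid\F_s]\|\le T^{-20}.
\]
\end{lemma}

The two parts of $a$ follow the decomposition used in \cite{source}. The error caused by the random directions carries the dimension, but it averages out inside a block. The error caused by the chain need not average out, but it is dimension-free. This holds for the Hessian as well, in operator norm.

\subsection{Algorithm}

For a large universal constant $\lambda$, the parameters are
\[
\delta=\frac1d,\qquad \eta=\frac1{\delta a\sqrt n},\qquad \theta=\frac1{\lambda^{3/2}L^2},\qquad \beta=\frac{\theta}{a\sqrt n},\qquad K=\lambda dL^{3/2}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (one copy).

Start an epoch with $\mu=0$, $A=\delta^{-1}I$, $e=0$. For each block of this copy:
\begin{enumerate}
\item Compute $\hat g,\hat H$ with center $\mu$ and matrix $B=A^{-1}$.
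\item Let $w$ be the Euclidean projection of $-\eta\hat g$ onto the ellipsoid $A(\X-\mu)$.
\item Set $\mu\leftarrow\mu+Bw$, \ $e\leftarrow e+w$, \ $A\leftarrow(I+\beta\hat H)A$.
\item Start a new epoch if $\|e\|\ge K$ (\emph{regular restart}), or if $\|A^{-1}\|>2/d$ or $\|A\|>T^2$ (\emph{safety restart}).
\end{enumerate}
\end{minipage}}
\end{center}

The work is $O(d^2)$ operations per query, plus one matrix update and inversion and one projection per block. The \emph{fixed-radius version} takes any $\delta\in[1/d,1/\sqrt d]$, sets $\beta=0$ and never restarts. It is a batched form of the method of \cite{fkm}.

Gaussian exploration with a learned covariance comes from \cite{lg,fokkema,bjlr}. Restarting after negative regret is used in \cite{bel,fokkema,bjlr}, and a multiplicative matrix update with a scalar restart test is used in \cite{hezhang}. What we add is the test on $\|e\|$ and its analysis. In the coordinates of the method, a fixed comparator appears to move. We show that convexity pays for the length of its path. No concentration uniform over comparators is needed.

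\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:chain}--\ref{as:noise}, Algorithm 1 satisfies
\[
\Reg\le CL^{11/2}\,d\sqrt{\bigl(d+\tau\,\omega(1/d)^2\bigr)T}.
\]
The fixed-radius version satisfies $\Reg\le5\sqrt d\,\delta T+CL^{5/2}\delta^{-1}\sqrt{(d+\tau\omega(\delta)^2)T}$. A choice among these methods that depends only on $d,T,\tau,\omega$ gives $\Reg\le CL^{11/2}(\Rone+\Rmix)$.
\end{theorem}

\begin{corollary}[fixed objective]\label{cor:fixed}
Suppose also that $f_t\equiv f$ and $h_t\equiv h$, and let $\varepsilon\in(0,1)$. The average $\bar x$ of the queries of Algorithm 1 satisfies $\E f(\bar x)-\min_\X f\le\varepsilon$ after
\[
\tilde O\Bigl(\frac{d^3+\tau d^2\omega(1/d)^2}{\varepsilon^2}\Bigr)\quad\text{one-point calls}.
\]
For $1$-Lipschitz noise this is $\tilde O((d^3+\tau)/\varepsilon^2)$. For such noise and $\varepsilon\le c$, every method needs $c\tau/\varepsilon^2$ steps in the worst case, even if it observes the whole function $f+h(\cdot,Z_t)$.
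\end{corollary}

\subsection{Lower bounds}\label{sec:lower}

An oracle is \emph{local} if its answer at step $t$ depends on $f_t+h_t(\cdot,Z_t)$ only through the restriction of this function to arbitrarily small neighborhoods of $x_t$. Values and derivatives of all orders are examples.

\begin{theorem}\label{th:lower}
Let $T\ge d(d+\tau)$.
\begin{enumerate}
\item[(a)] For every randomized method with a local oracle, some environment satisfying Assumptions~\ref{as:chain}--\ref{as:noise} forces $\Reg\ge c\,\Rmix/L$. This environment may react to past states of the chain, but it ignores the queries.
\item[(b)] For every randomized one-point method, some environment satisfying these assumptions, with independent $Z_t$, forces $\Reg\ge c\,\Rone/L^{3/2}$.
\end{enumerate}
Hence the minimax pseudo-regret with one-point feedback lies between $cL^{-3/2}(\Rone+\Rmix)$ and $CL^{11/2}(\Rone+\Rmix)$.
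\end{theorem}

\textbf{Discussion.} For bounded noise and $T\ge d(d+\tau)$ the rate is
\[
\min\bigl\{(d(d+\tau))^{1/4}T^{3/4},\ d\sqrt{(d+\tau)T}\bigr\}.
\]
So the combination $d+\tau$ found in \cite{source} is the right one for general convex losses in the online model. Fixed-radius smoothing is near-optimal until $T$ reaches about $d^3(d+\tau)$.

Locality is essential in part (a). If the whole noisy function is revealed, run $\Delta$ interleaved copies of exponential weights on a $1/T$-net of $\X$. The regret on the observed functions is $O(\sqrt{dL\Delta T})$. The noise contributes negligibly in expectation, since each sampling distribution is fixed $\Delta$ steps ahead. For bounded noise and long horizons, local oracles therefore pay a factor of about $\sqrt d$ more for mixing.

The rates in part (b) are known in neighboring models \cite{mt0,rh}. We include a proof because our noise class and notion of regret differ. Hiding a minimizer behind a radially symmetric wall is also a known idea \cite{rl,bjlls,bls}. The new ingredient in (a) is an oscillating noise whose stationary mean is exactly the signal left inside the wall. Since the wall moves over time, Theorem~\ref{th:lower} does not determine the complexity for a fixed objective.

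\appendix

\section{Appendix overview}

Appendix~\ref{app:upper} proves Lemma~\ref{lem:est} and Theorem~\ref{th:upper}. Appendix~\ref{app:lower} proves Corollary~\ref{cor:fixed} and Theorem~\ref{th:lower}. Appendix~\ref{app:facts} states the martingale inequalities that we use.

\section{Proofs of the upper bounds}\label{app:upper}

Write $V(\delta)=\delta^{-1}\sqrt{(d+\tau\omega(\delta)^2)T}$. On $[1/d,1/\sqrt d]$ this function is continuous and decreasing, and
\begin{equation}\label{eq:V}
V(\delta)\ge\max\bigl\{d\sqrt T,\sqrt{(d+\tau)T}\bigr\},\qquad \delta^{-1}a\sqrt{mT}\le CL^{5/2}V(\delta).
\end{equation}
The regret is at most $2$ per step. Thus the leftover steps cost at most $2\min\{T,2m\}\le C\sqrt L\,V(\delta)$, and we may assume $n\ge1$ and $T\ge\max\{d^2,T_0\}$. The constant $T_0$ is chosen after all the others.

\subsection{Properties of the extension}

\begin{lemma}\label{lem:ext}
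The function $\bar f_t$ is convex and $5$-Lipschitz on $\R^d$. It equals $f_t$ on $\X$, and $\bar f_t(x)\ge f_t(x/p(x))$ for all $x$.
\end{lemma}

\begin{proof}
The function $G(x,s)=sf_t(x/s)+2(s-1)$ is jointly convex on $\{s\ge p(x)\}$ and $1$-Lipschitz in $x$. Since $|f_t|\le1$ and $f_t$ is $1$-Lipschitz, the map $s\mapsto sf_t(x/s)$ is $2$-Lipschitz there. So $G$ is nondecreasing and $4$-Lipschitz in $s$. It follows that $\bar f_t(x)=G(x,p(x))=\min_{s\ge p(x)}G(x,s)$ is convex and $5$-Lipschitz. Finally, $\bar f_t(x)-f_t(x/p)=(p-1)(f_t(x/p)+2)\ge0$.
\end{proof}

Gaussian integration by parts in \eqref{eq:gH} gives $g=\E_\xi\nabla\phi(\xi)$ and $H=\E_\xi[\nabla\phi(\xi)\xi^\top]$. Also, $H$ is the Hessian at $0$ of the Gaussian smoothing of the convex function $\phi$. With $A=B^{-1}$ we have $\|A^\top\nabla\phi\|\le5$. Therefore
\begin{equation}\label{eq:Hbounds}
H\succeq0,\qquad \|g\|,\|H\|\le5\|B\|,\qquad \|A^\top H\|\le5,\qquad \tr H\le5\sqrt d\,\|B\|.
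\end{equation}

The next inequality is a relative of the regret-switching lemma of \cite{bjlr}. It holds however large $\|z\|$ is.

\begin{lemma}\label{lem:tangent}
Let $x,\mu\in\X$, $z=A(x-\mu)$ and $\ell\ge1$. Then $\E_\xi\phi(\xi)-\phi(z)\le-\ip gz+\tr H$, and
\[
\E_\xi\phi(\xi)-\phi(z)\le-\ip gz+2\tr H-\|Hz\|/\ell+20e^{-\ell^2/2}.
\]
\end{lemma}

\begin{proof}
Let $D_z(\xi)=\phi(z)-\phi(\xi)-\ip{\nabla\phi(\xi)}{z-\xi}\ge0$. Taking expectations gives
\begin{equation}\label{eq:breg}
\E_\xi\phi-\phi(z)=-\ip gz+\tr H-\E_\xi D_z .
\end{equation}
This proves the first claim. At $z=0$, together with Jensen's inequality, it also gives $\E_\xi D_0\le\tr H$.

Next, $D_0-D_z=\phi(0)-\phi(z)+\ip{\nabla\phi(\xi)}z$. Hence $Hz=\E_\xi[\xi(D_0-D_z)]$. Moreover $|D_0-D_z|\le20$, by Lemma~\ref{lem:ext} and $\|x-\mu\|\le2$. For a unit vector $v$, split the expectation according to whether $|\ip v\xi|\le\ell$:
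\[
\ip v{Hz}\le\ell\,\E_\xi(D_0+D_z)+20e^{-\ell^2/2}.
\]
So $\E_\xi D_z\ge\|Hz\|/\ell-\tr H-20e^{-\ell^2/2}$. Insert this in \eqref{eq:breg}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}

The bounds on $g$ and $H$ follow from \eqref{eq:Hbounds} and $\delta\le\omega(\delta)$. We treat $\hat H$ first.

Put $\bar h_t(x,\zeta)=p(x)h_t(x/p(x),\zeta)$, so that $\bar Y_t=\bar f_t(X_t)+\bar h_t(X_t,Z_t)$. Let $U_t=\bar Y_t(\xi_t\xi_t^\top-I)$ and $\E_t=\E[\,\cdot\mid\F_{t-1},Z_t]$. Then
\begin{equation}\label{eq:split}
\tilde H=H+\frac1m\sum_tJ_t(Z_t)+\frac1m\sum_t(U_t-\E_tU_t),\qquad
J_t(\zeta)=\E_\xi[\bar h_t(\mu+B\xi,\zeta)(\xi\xi^\top-I)].
\end{equation}

\emph{The error caused by the chain.} Fix a unit vector $v$ and let $b=\ip v\xi$. Obtain $\xi'$ from $\xi$ by replacing this component with an independent copy $b'$. Put $X=\mu+B\xi$ and $X'=\mu+B\xi'$. Since $X'$ is independent of $b$,
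\[
v^\top J_t(\zeta)v=\E_{\xi,b'}\bigl[(\bar h_t(X,\zeta)-\bar h_t(X',\zeta))(b^2-1)\bigr].
\]
The projection $x\mapsto x/p(x)$ is nonexpansive, and $\|X-X'\|\le2\delta|b-b'|$. Hence
\[
|\bar h_t(X,\zeta)-\bar h_t(X',\zeta)|\le p(X)\,\omega(\|X-X'\|)+\|X-X'\|\le(p(X)+1)(1+2|b-b'|)\,\omega(\delta).
\]
As $p(X)\le1+2\|\xi\|/\sqrt d$, we get $\|J_t(\zeta)\|\le C\omega(\delta)$ for every $\zeta$. The function $J_t$ is $\F_{t-\Delta}$-measurable and has $\pi$-mean zero. Assumption~\ref{as:chain} now gives $\|\E[J_t(Z_t)\mid\F_{t-\Delta}]\|\le CT^{-40}$. The last sum in \eqref{eq:split} is centered, so $\|\E[\tilde H-H\mid\F_s]\|\le CT^{-40}$.

\emph{The error caused by the directions.} Let $U_t'$ equal $U_t$ if $\|\xi_t\|^2\le C'dL$ and $0$ otherwise. Choose $C'$ so that this event fails with probability at most $T^{-100}$. Since $|\bar Y_t|\le4p(X_t)$ and $\E(\xi\xi^\top-I)^2=(d+1)I$,
\[
\|U_t'\|\le CdL^{3/2},\qquad \E_t(U_t')^2\preceq CdL\,I,\qquad \|\E_t(U_t-U_t')\|\le CdT^{-50}.
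\]
Apply Fact~\ref{f:freedman} and use $m\ge d$. The last term of \eqref{eq:split} then has norm at most $CL^{5/2}\sqrt{d/m}$, except with conditional probability $CT^{-99}$. For $C_1$ large it follows that $\PP(\|\tilde H\|>a\mid\F_s)\le CT^{-99}$. Since $\E[\|\tilde H\|^2\mid\F_s]\le Cd^2$, replacing $\tilde H$ by $\hat H$ changes the conditional mean by at most $CdT^{-49}$. This proves the claim for $\hat H$.

For $\hat g$, replace $\xi\xi^\top-I$ by $\xi$ and $b^2-1$ by $b$. The truncated summands have norm at most $C\sqrt d\,L$ and conditional second moment at most $CdL$, so the same bounds hold. \qed

\subsection{Analysis of one epoch}

Fix a comparator $x\in\X$, a copy and an epoch. Probabilities in this subsection are conditional on the history at the start of the epoch. Number its blocks $k=1,\dots,\nu$. Here $\nu\le n$ is a stopping time for the filtration formed by $\F_t$ at the ends of this copy's blocks. The variables $\mu_k,A_k,B_k,e_k$ are the values before block $k$, and index $\nu+1$ denotes the values just before the reset. By the safety rule, Lemma~\ref{lem:est} applies to every block.

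Put $E_k=\hat H_k-H_k$ and $z_k=A_k(x-\mu_k)$. Since $a\ge1/d$, we have $\eta\le d^2\le T$ and $\beta\le\theta d$. For $k\le\nu$,
\begin{equation}\label{eq:sizes}
\|w_k\|\le\eta\|\hat g_k\|\le\frac d{\sqrt n},\quad \|\beta\hat H_k\|\le\frac\theta{\sqrt n},\quad \|\beta E_k\|\le\frac{2\theta}{\sqrt n},\quad \|e_{k+1}\|\le2K,\quad \|z_k\|\le2T^2 .
\end{equation}
Also $\|z_1\|\le d$.

\begin{lemma}\label{lem:safe}
The safety condition is triggered with probability at most $1/T$.
\end{lemma}

\begin{proof}
We use $(1+s)^{-2}\le1-2s+8s^2$ for $|s|\le1/2$, together with \eqref{eq:Hbounds} and \eqref{eq:sizes}. Since $\|B_k\|\le2/d$ and $\|A_k\|\le T^2$ for $k\le\nu$, summing the updates gives
\begin{align*}
B_{\nu+1}B_{\nu+1}^\top&\preceq d^{-2}(1+32\theta^2)I-2\beta\sum_kB_kE_kB_k^\top,\\
A_{\nu+1}^\top A_{\nu+1}&\preceq(d^2+\theta^2T^4+10\beta nT^2)I+2\beta\sum_kA_k^\top E_kA_k .
\end{align*}
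By Lemma~\ref{lem:est} and Fact~\ref{f:freedman}, with probability at least $1-1/T$ the last terms have norms at most $(C\theta L+1/T)d^{-2}$ and $(C\theta L+1/T)T^4$. Also $\beta n\le\theta T^2$. For $\lambda$ large, the right sides are then at most $4d^{-2}I$ and $T^4I$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Let $R_k=\E_\xi\phi_k(\xi)-\phi_k(z_k)$. Then
\[
\E\sum_{k\le\nu}R_k\le\frac{K^2}{2\eta}\,\PP(\|e_{\nu+1}\|<K).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sizes}, the bias $T^{-20}$ of Lemma~\ref{lem:est} contributes at most $1$ to each expectation below.

\emph{Step 1: the linear term.} The ellipsoid $A_k(\X-\mu_k)$ contains $z_k$, so $\ip{-\eta\hat g_k-w_k}{z_k-w_k}\le0$. This implies $-\eta\ip{\hat g_k}{z_k}\le\ip{w_k}{z_k}+\eta^2\|\hat g_k\|^2/4$. Define $y_k=z_k+e_k$. Since $2\sum_k\ip{w_k}{e_k}=\|e_{\nu+1}\|^2-\sum_k\|w_k\|^2$, we obtain
\begin{equation}\label{eq:lin}
-\eta\sum_k\ip{\hat g_k}{z_k}\le\sum_k\ip{w_k}{y_k}-\frac12\|e_{\nu+1}\|^2+d^2 .
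\end{equation}

\emph{Step 2: the path of the comparator.} The updates give $z_{k+1}=(I+\beta\hat H_k)(z_k-w_k)$. Hence
\begin{equation}\label{eq:path}
y_{k+1}-y_k=\beta H_kz_k+\beta E_kz_k-\beta\hat H_kw_k .
\end{equation}
The last terms have total length at most $\theta d$. Put
\[
P=\beta\sum_{k\le\nu}\|H_kz_k\|,\qquad M=\max_{j\le\nu}\Bigl\|\beta\sum_{k\le j}E_kz_k\Bigr\|,\qquad S=\max_{k\le\nu}\|z_k\|.
\]
Then $S\le d+K+P+M+\theta d$. Since $z_k$ is predictable, Fact~\ref{f:lenglart} and \eqref{eq:sizes} give $\E M\le6\theta\,\E S+1$. As $S$ is bounded and $\theta\le1/12$, we conclude that
\begin{equation}\label{eq:SM}
\E S\le C(K+\E P),\qquad \E M\le C\theta(K+\E P)+1 .
\end{equation}

Summation by parts gives
\[
\sum_k\ip{w_k}{y_k}=\ip{e_{\nu+1}}{y_1}+\sum_k\ip{e_{\nu+1}-e_{k+1}}{y_{k+1}-y_k}.
\]
Insert \eqref{eq:path}, and write $e_{k+1}=e_k+w_k$ in the term containing $E_k$. This yields
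\[
\sum_k\ip{w_k}{y_k}\le2Kd+4K(P+\theta d)+2KM+2\theta dS-\beta\sum_k\ip{e_k}{E_kz_k}.
\]
The last term has expectation at most $1$, because $e_k$ and $z_k$ are predictable. For the same reason we may replace $\hat g_k$ by $g_k$ in the expectation of \eqref{eq:lin}. With \eqref{eq:SM},
\begin{equation}\label{eq:lin2}
-\eta\,\E\sum_k\ip{g_k}{z_k}\le C(Kd+\theta K^2+K\,\E P)-\frac12\E\|e_{\nu+1}\|^2 .
\end{equation}

\emph{Step 3: the trace term.} Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ and $\|A_{\nu+1}\|\le2T^2$,
\[
\beta\sum_k\tr\hat H_k\le\log\frac{\det A_{\nu+1}}{\det A_1}+\theta^2d\le CdL .
\]
As $\eta/\beta=d/\theta$, this gives $\eta\,\E\sum_k\tr H_k\le Cd^2L/\theta$.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:tangent} with $\ell=3\sqrt L$, and use \eqref{eq:lin2} and Step 3. For a constant $C_2$ that does not depend on $\lambda$,
\[
\eta\,\E\sum_kR_k\le C_2\Bigl(Kd+\theta K^2+\frac{d^2L}\theta\Bigr)+\Bigl(C_2K-\frac d{3\theta\sqrt L}\Bigr)\E P-\frac12\E\|e_{\nu+1}\|^2 .
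\]
Our parameters satisfy $d/(\theta\sqrt L)=\sqrt\lambda\,K$, \ $d^2L/\theta=K^2/\sqrt\lambda$ and $Kd\le K^2/\lambda$. For $\lambda$ large, the coefficient of $\E P$ is negative and the first term is at most $K^2/2$. The lemma follows from $\E\|e_{\nu+1}\|^2\ge K^2\,\PP(\|e_{\nu+1}\|\ge K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Each $\xi_t$ is independent of $\F_{t-1}$. By Lemma~\ref{lem:ext}, the expected regret of a copy against $x$ is at most $m\,\E\sum R_k$, summed over all its blocks. An epoch that ends with $\|e\|<K$ either is the last one or triggers the safety condition. There are at most $T$ epochs, so by Lemma~\ref{lem:safe} the expected number of such epochs is at most $2$. Summing Lemma~\ref{lem:epoch} over the epochs and using \eqref{eq:V}, the regret of a copy is at most
\[
mK^2/\eta\le CL^3\,d\,a\sqrt{mT}\le CL^{11/2}V(1/d).
\]

In the fixed-radius version, $\|z_{k+1}\|\le\|z_k+\eta\hat g_k\|$ and $\|z_1\|\le1/\delta$. Hence $-\sum_k\ip{\hat g_k}{z_k}\le a\sqrt n/\delta$. The first inequality of Lemma~\ref{lem:tangent}, with Lemma~\ref{lem:est}, \eqref{eq:V} and \eqref{eq:Hbounds}, gives the second claim.

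For the last claim, let $U(\delta)=\sqrt d\,\delta T$. We have $\min\{U,V\}\le\Rone+\Rmix$ on $[1/d,1/\sqrt d]$. If $V\le U$ at $1/d$, use Algorithm 1. If $V\ge U$ at $1/\sqrt d$, every method has regret at most $2T=2U(1/\sqrt d)$. Otherwise use the fixed-radius version at the point where $U=V$. \qed

\section{Lower bounds}\label{app:lower}

Throughout, a \emph{lazy chain} redraws its value from a fixed law with probability $\varrho=\min\{1,2/\tau\}$ and keeps it otherwise. Its state also records whether a redraw has just occurred, and step $1$ counts as a redraw. Since $(1-\varrho)^\tau\le1/4$, it satisfies Assumption~\ref{as:chain}.

\subsection{A linear instance}

The following bound is standard; compare \cite{duchi}.

\begin{lemma}\label{lem:linear}
Let $T\ge\tau$. For every method that observes the whole noisy function for $T$ steps, some fixed linear loss with $1$-Lipschitz noise forces expected optimization error $c\sqrt{\tau/T}$. Likewise, some such instance forces $\Reg\ge c\sqrt{\tau T}$.
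\end{lemma}

\begin{proof}
Take a lazy chain with values $W_t\in\{\pm1\}$ of mean $\pm b$, where $b=c'\sqrt{\tau/T}$. The observed function is $W_tx^{(1)}/2$, and $f(x)=\pm bx^{(1)}/2$. The Kullback--Leibler divergence between the two laws of the trajectory is at most $C(1+2T/\tau)b^2$. For small $c'$, their total variation distance is at most $1/2$. For any point $x\in\X$ computed from the trajectory, the two expected errors add up to
\[
\tfrac b2\bigl(2+\E_+x^{(1)}-\E_-x^{(1)}\bigr)\ge b/2 .
\]
Apply this to the output, or to each query.
\end{proof}

Corollary~\ref{cor:fixed} follows from Theorem~\ref{th:upper}, Jensen's inequality and Lemma~\ref{lem:linear}.

\subsection{A loss with a hidden minimizer}

Write $\rho(y)=\sqrt{1+\|y\|^2}$ and $\gamma(y)=e^{-\|y\|^2/2}$. Let $s_\kappa(b)=\sin(\kappa b)/\kappa$, with $s_0(b)=b$. Define
\[
\psi_u(y)=\rho(y)-1-r\,s_\kappa(\ip uy)\gamma(y),\qquad
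\mathcal C_u=\{y:\ |\ip uy|<c_0r\rho(y)\}.
\]
The set $\mathcal C_u$ is open and contains $0$.

\begin{lemma}\label{lem:wall}
There is a universal $c_0\in(0,1/256]$ with the following property. If $0<r\le c_0$, $0\le\kappa\le1$ and $1/8\le\|u\|\le1$, then some convex $2$-Lipschitz function $\tilde\psi_u$ on $\R^d$ satisfies
\[
\tilde\psi_u=\psi_u\ge-1/256\ \text{ on }\mathcal C_u,\qquad \tilde\psi_u(u/r)\le-1/128 .
\]
\end{lemma}

\begin{proof}
Let $q(y)=s_\kappa(\ip uy)\gamma(y)$. From $|s_\kappa(b)|\le|b|$ and $|s_\kappa'|,|s_\kappa''|\le1$ we get
\[
|q|\le1,\qquad \|\nabla q\|\le\rho^2\gamma\le2,\qquad \|\nabla^2q\|\le C\rho^3\gamma\le C\rho^{-3}.
\]
Also $\nabla^2\rho\succeq\rho^{-3}I$. For small $c_0$, the function $\psi_u$ is therefore convex, $2$-Lipschitz and at least $-r$. Let $\tilde\psi_u$ be the supremum of its tangent planes at the points of $\mathcal C_u$. This function is convex and $2$-Lipschitz, and it agrees with $\psi_u$ on $\mathcal C_u$.

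Take $y\in\mathcal C_u$ and put $b=\ip uy$. The tangent plane at $y$, evaluated at $u/r$, equals
\[
\frac1\rho-1+\frac b{r\rho}-r\bigl(q-\ip{\nabla q}y\bigr)-\ip{\nabla q}u .
\]
Here $|b|/(r\rho)<c_0$ and $|q-\ip{\nabla q}y|\le C$. Moreover,
\[
\ip{\nabla q}u=\bigl(\cos(\kappa b)\|u\|^2-s_\kappa(b)b\bigr)\gamma\ge\Bigl(\frac1{64}-\frac32b^2\Bigr)\gamma\ge\frac\gamma{64}-Cc_0 .
\]
So the value is at most $-(1-1/\rho)-\gamma/64+Cc_0$. If $\|y\|\le1$, then $\gamma/64\ge1/106$. Otherwise $1-1/\rho\ge1/4$. For small $c_0$ the value is at most $-1/128$ in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $C_3$ be a large universal constant. If $d\le C_3L$, then $\Rmix\le CL\sqrt{\tau T}$ and $\Rone\le CL^{3/2}\sqrt T$. Both parts then follow from Lemma~\ref{lem:linear}, used with $\tau=1$ for (b). Its noise is admissible for every $\omega$.

Now assume $d>C_3L$. Fix a radius
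\[
r\in\bigl[\,2c_0^{-1}\sqrt{L/d},\ c_0\,\bigr],\qquad \delta=r/\sqrt d .
\]
We prove the two parts together, with the parameters
\begin{align*}
\text{(a)}\quad&\kappa=\frac1{10}\sqrt{\frac{d\tau}{LT}},&&\epsilon=\min\Bigl\{\frac r6,\frac{\omega(\delta)\kappa}{7r}\Bigr\},&&\sigma=\frac{\epsilon r}\kappa;\\
\text{(b)}\quad&\kappa=0,&&\epsilon=\min\Bigl\{\frac r6,\frac{\sigma d}{10r\sqrt{LT}}\Bigr\},&&\sigma=\frac1{3\sqrt L}.
\end{align*}
Draw a hidden point $x^\star\sim N(0,I/(16d))$. We first analyze an ideal game in which its posterior is exactly Gaussian. We then construct an admissible environment that agrees with this game with high probability.

\emph{Step 1: the ideal game.} At step $t$ the wall has a center $o_t$, specified below. Put $u_t=x^\star-o_t$ and $y=y_t(x)=(x-o_t)/r$. The oracle answers according to
\[
F_t^\circ(x)=\epsilon\psi_{u_t}(y)+h_t^\circ(x,W_t).
\]

In case (a), $W_t$ is the value of a lazy chain with law $N(0,I_d)$, and
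\[
h_t^\circ(x,W)=\sigma\sin\ip{W-\kappa u_t}y-\sigma\,\E_{W'}\sin\ip{W'-\kappa u_t}y,\qquad W'\sim N(0,I_d).
\]
Since $\E_{W'}\sin\ip{W'-\kappa u}y=-\sin(\kappa\ip uy)\gamma(y)$ and $\sigma\kappa=\epsilon r$, we have the identity
\begin{equation}\label{eq:hide}
F_t^\circ(x)=\epsilon(\rho(y)-1)+\sigma\sin\ip{W_t-\kappa x^\star+\kappa o_t}y .
\end{equation}
Thus, given $o_t$, the entire function depends on $x^\star$ only through $W_t-\kappa x^\star$. At redraw times set $\Phi_t=-\kappa I$ and $O_t=\Phi_tx^\star+W_t$. At other times set $\Phi_t=0$ and $O_t=0$.

In case (b), the $W_t$ are independent $N(0,1)$ variables and $h_t^\circ=\sigma W_t$. With $y=y_t(x_t)$, set $\Phi_t=-(\epsilon r/\sigma)\gamma(y)y^\top$ and $O_t=\Phi_tx^\star+W_t$. The value $F_t^\circ(x_t)$ is a function of $x_t$, $o_t$ and $O_t$.

In both cases define
\[
\Sigma_t=\Bigl(16dI+\sum_{s\le t}\Phi_s^\top\Phi_s\Bigr)^{-1},\qquad \hat x_t=\Sigma_t\sum_{s\le t}\Phi_s^\top O_s,\qquad o_t=\hat x_{t-\Delta},
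\]
with empty sums for $t\le0$. Let $\mathcal H_t$ be generated by all of the learner's randomness, all redraw times, and the $O_s$ with $s\le t$. By induction, $x_t$ and $\Phi_t$ are $\mathcal H_{t-1}$-measurable. Hence the law of $x^\star$ given $\mathcal H_t$ is $N(\hat x_t,\Sigma_t)$.

\emph{Step 2: the information budget.} We claim that, except on an $\mathcal H_0$-event of probability at most $T^{-3}$,
\begin{equation}\label{eq:budget}
\sum_{s\le T}\|\Phi_s\|_F^2\le d^2,\qquad \sum_{t-\Delta<s\le t}\|\Phi_s\|_F^2\le d\quad\text{for all }t\le T.
\end{equation}
In case (b) this follows from $\|\Phi_s\|_F^2\le d^2/(100LT)$ and $T\ge d\tau$. In case (a), Chernoff's bound shows that, outside such an event, every window of $\Delta$ steps has at most $81L$ redraws. There are then at most $81L\lceil T/\Delta\rceil\le86LT/\tau$ redraws in total. Each contributes $\kappa^2d=d^2\tau/(100LT)$, which gives \eqref{eq:budget}.

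\emph{Step 3: the queries miss the hidden direction.} Condition on $\mathcal H_0$ and assume \eqref{eq:budget}. The increments of $\hat x_s$ are conditionally centered Gaussian vectors. Their covariances $\Sigma_{s-1}-\Sigma_s$ have trace at most $\|\Phi_s\|_F^2/(16d)^2$. By Fact~\ref{f:gauss},
\[
\PP\bigl(\|\hat x_{t-1}-o_t\|>\sqrt{L/d}\bigr)\le2e^{-128L}.
\]
Since $\Sigma_{t-1}\preceq I/(16d)$ and $y=y_t(x_t)$ is $\mathcal H_{t-1}$-measurable,
\[
\PP\bigl(|\ip{x^\star-\hat x_{t-1}}y|>\sqrt{L/d}\,\|y\|\bigr)\le2e^{-8L}.
\]
Outside these two events, $|\ip{u_t}y|\le2\sqrt{L/d}\,\|y\|<c_0r\rho(y)$. That is, $y\in\mathcal C_{u_t}$.

Given $\mathcal H_{t-\Delta}$, the vector $u_t$ has law $N(0,\Sigma_{t-\Delta})$. For every $s\le T$, \eqref{eq:budget} gives
\[
1/16\ge\tr\Sigma_s\ge d^2/\tr\Sigma_s^{-1}\ge1/17 .
\]
By Gaussian concentration, $1/8\le\|u_t\|\le1$ except with probability $2e^{-cd}$.

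Call $W$ \emph{large} if $\|W\|>3\sqrt d$ in case (a), or if $|W|>1/\sigma$ in case (b). These events have probabilities at most $e^{-2d}$ and $2e^{-4L}$. Let $\mathcal G$ be the event that, for all $t\le T$,
\[
y_t(x_t)\in\mathcal C_{u_t},\qquad 1/8\le\|u_t\|\le1,\qquad W_t\text{ is not large}.
\]
For $C_3$ large, a union bound gives $\PP(\mathcal G)\ge1-1/T$. Since $u_1=x^\star$, the event $\mathcal G$ implies $x^\star\in\X$.

\emph{Step 4: an admissible environment.} For a fixed $x^\star$, the environment computes $o_t$ from the actual history by the formulas of Step 1. If $x^\star\notin\X$ or $\|u_t\|\notin[1/8,1]$, it sets $f_t=h_t=0$. Otherwise it sets
\[
f_t(x)=\epsilon\tilde\psi_{u_t}(y_t(x)),\qquad
h_t(x,W)=\begin{cases}h_t^\circ(x,W),&W\text{ not large},\\ \E_{W'}[h_t^\circ(x,W')\mid W'\text{ large}],&W\text{ large},\end{cases}
\]
where $W'$ has the stationary law. Both functions are $\F_{t-\Delta}$-measurable, and in case (a) they do not depend on the queries. The noise has stationary mean exactly zero.

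The loss is convex, with Lipschitz constant at most $2\epsilon/r\le1/3$. Its defining formula vanishes at $o_t$, and $\|o_t\|\le2$. So $|f_t|\le1$ on $\X$.

In case (b), the noise does not depend on $x$ and is bounded by $1$. In case (a), $\sigma\le\omega(\delta)/7$, so $|h_t|\le2\sigma\le1$. The function $h_t^\circ(\cdot,W)$ has Lipschitz constant at most $\sigma(\|W\|+3\sqrt d)/r$. The density of $\|W'\|$ has logarithmic derivative at most $-2$ beyond $3\sqrt d$, so $\E[\|W'\|\mid W'\text{ large}]\le4\sqrt d$. Thus $h_t(\cdot,W)$ is $7\sigma/\delta$-Lipschitz for every $W$. Its oscillation at distance $s$ is at most
\[
7\sigma\min\{1,s/\delta\}\le\omega(\delta)\min\{1,s/\delta\}\le\omega(s).
\]
All three assumptions hold.

\emph{Step 5: the regret.} Run the real and ideal games with the same $x^\star$, chain and random draws. On $\mathcal G$, induction on $t$ shows that the two observed functions agree in a neighborhood of each query. The two games therefore have the same queries and answers. By Lemma~\ref{lem:wall}, on $\mathcal G$ we have $f_t(x_t)-f_t(x^\star)\ge\epsilon/256$ for every $t$.

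Use the comparator $x^\star$ if it lies in $\X$, and $0$ otherwise. Outside $\mathcal G$, the total regret is at least $-4\epsilon T/r\ge-4\epsilon T\sqrt d$. Since $\PP(\mathcal G)\ge1-1/T$ and $T\ge d^2$, the regret averaged over $x^\star$ is at least $\epsilon T/512$. Some fixed $x^\star$ therefore gives
\[
\text{(a)}\ \ \Reg\ge c\min\Bigl\{\sqrt d\,\delta T,\frac{\omega(\delta)\sqrt{\tau T}}{\sqrt L\,\delta}\Bigr\},\qquad
\text{(b)}\ \ \Reg\ge c\min\Bigl\{\sqrt d\,\delta T,\frac{\sqrt{dT}}{L\,\delta}\Bigr\}.
\]

Finally, let $\delta_*$ attain the maximum that defines $\Rmix$ or $\Rone$. Choose the allowed radius $r$ closest to $\sqrt d\,\delta_*$. Then $c_0\le\delta/\delta_*\le2\sqrt L/c_0$. Since $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing, replacing $\delta$ by $\delta_*$ loses a factor of at most $C\sqrt L$. This proves (a) and (b). \qed

\section{Basic facts}\label{app:facts}

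\begin{fact}[matrix Freedman inequality \cite{tropp}]\label{f:freedman}
Let $D_1,\dots,D_n$ be symmetric $d\times d$ martingale differences with $\|D_k\|\le b$ and $\|\sum_k\E_{k-1}D_k^2\|\le v$. Then
\[
\PP\Bigl(\max_j\Bigl\|\sum_{k\le j}D_k\Bigr\|\ge s\Bigr)\le2d\exp\Bigl(-\frac{s^2}{2(v+bs/3)}\Bigr).
\]
For vectors wit $\sum_k\E_{k-1}\|D_k\|^2\le v$, the same holds with $d+1$ in place of $d$.
\end{fact}

\begin{fact}[Lenglart's inequality \cite{lenglart}, applied to the squared norm]\label{f:lenglart}
Square-integrable martingale differences in $\R^d$ satisfy
\[
\E\max_j\Bigl\|\sum_{k\le j}D_k\Bigr\|\le3\,\E\Bigl(\sum_k\E_{k-1}\|D_k\|^2\Bigr)^{1/2}.
\]
\end{fact}

\begin{fact}[see \cite{ks}]\label{f:gauss}
Suppose that martingale differences $D_k\in\R^d$ are conditionally Gaussian, and that the traces of their conditional covariances sum to at most $v$. Then $\PP(\|\sum_kD_k\|\ge s)\le2e^{-s^2/(2v)}$.
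\end{fact}

To check Fact~\ref{f:gauss}, interpolate each increment by a Brownian motion. It\^o's formula and $\nabla^2\cosh(b\|x\|)\preceq b^2\cosh(b\|x\|)I$ give $\E\cosh(b\|\sum_kD_k\|)\le e^{b^2v/2}$. Now take $b=s/v$ and apply Markov's inequality.

\end{document}
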